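# The price of a misspecified model in density ratio estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The $L^1$ error of a density ratio estimate is the worst bias it can cause in importance weighting. We ask by what factor this error must exceed that of the best linear model in $d$ features. For every proper loss with a positive continuous weight function, including the logistic, KLIEP and LSIF losses, the factor is unbounded already for $d=2$. We then give an instance-weighted form of LSIF with factor $1+\sqrt d$ for all distributions; on finite samples it competes with bounded linear models, up to a vanishing additive error $\varepsilon$. For $d$ a power of four, no loss with positive continuous instance-dependent weights improves on this by more than $O(1/\sqrt d)$. The exponent $1/2$ is also optimal among statistical query algorithms of cost $\mathrm{poly}(d)\,\varepsilon^{-o(1)}$, and cost $\mathrm{poly}(d/\varepsilon)$ still forces a factor $d^{\Omega(1)}$. Finally, we give a polynomial-time estimator that competes with every linear scorer under every monotone link bounded by $B$. Its factor is $O(d\log(2B/\varepsilon))$, with no smoothness, margin or distributional assumption.

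## 1. Density ratio estimation under misspecification

Density ratio estimation (DRE) seeks $r=dP/dQ$ from a sample of each distribution. Its main use is importance weighting, where an estimate $\hat r$ turns averages under $Q$ into averages under $P$. Over tasks bounded by one, the worst bias of this conversion is the $L^1(Q)$ distance from $\hat r$ to $r$. In practice $\hat r$ is a linear scorer in $d$ features passed through a link, and no such function equals $r$. If the best one has error $\mathrm{opt}$, how close to $\mathrm{opt}$ can we get?

The standard estimators minimise a loss. Examples are KL importance estimation (KLIEP) (Sugiyama et al., 2008), least squares importance fitting (LSIF) (Kanamori et al., 2009), and logistic regression. Menon & Ong (2016) showed that each loss for class-probability estimation (CPE) amounts to a weight function over the values of the ratio. They noted that the weights matter once the model or the sample is limited, and asked which weights suit DRE best. Later work designs further weights (Zellinger, 2025), derives new closed forms (Bach, 2026), and gives rates for smooth ratios (Zellinger et al., 2023; Xu et al., 2025). It does not compare the $L^1$ error with $\mathrm{opt}$. The minimum distance estimate (Yatracos, 1985) does achieve $3\,\mathrm{opt}$, but it searches over all halfspaces.

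This paper studies the factor that losses, and efficient algorithms, can achieve.

- **Losses.** No positive continuous weighting of ratio values has a finite factor. If the weights may also depend on the instance, the factor is at least $(1+\sqrt d)\,d/(d+2)$ for $d$ a power of four (Theorem 2).
- **A matching estimator.** For linear models, one choice of instance weights has factor $1+\sqrt d$ and keeps the closed form of LSIF (Theorem 4).
- **Other algorithms.** Statistical query algorithms need a factor $d^{1/2-o(1)}$ if their cost is polynomial in $d$ and subpolynomial in $1/\varepsilon$. They need $d^{\Omega(1)}$ if it is polynomial in both (Theorem 6).
- **Unknown links.** Against all monotone links bounded by $B$, a factor $O(d\log(2B/\varepsilon))$ is achievable in polynomial time (Theorem 9). Lowering the exponent of $d$ with statistical queries would give exponential lower bounds for depth-two threshold circuits (Proposition 10).

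Several ingredients are classical. Our instance weights are those of Lewis (1978), and $\sqrt d$ is the Kadec–Snobar bound on projection constants. Similar weights appear in bounded-influence regression (Krasker & Welsch, 1982), and Lewis weights are used to subsample $\ell_1$ regression problems (Cohen & Peng, 2015). That regression is unavailable here, because $r(x)$ is never observed. For unknown links, the Isotron needs a correct model with a Lipschitz link (Kalai & Sastry, 2009; Kakade et al., 2011). Known guarantees under misspecification concern the squared loss, and either scale with the square root of its optimum under norm and Lipschitz bounds (Gollakota et al., 2023), or restrict the distribution (Zarifis et al., 2024; Wang et al., 2025). Theorem 9 is linear in $\mathrm{opt}$ and has none of these restrictions.

## 2. Background and notation

### 2.1. Models and approximation factors

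Let $P\ll Q$ be distributions on $\mathcal X$, let $r=dP/dQ$, and let $\Phi\colon\mathcal X\to\mathbb R^d$ be a feature map. We write $\|\cdot\|_p$ for the norm of $L^p(Q)$ and $\|\cdot\|$ for the Euclidean norm. The error of an estimate is

$$\|r-\hat r\|_1=\sup_{|g|\le1}\big|\mathbb E_P[g]-\mathbb E_Q[\hat r g]\big|.$$

For $B\ge1$ we consider three models:

- $\mathrm{Lin}$, the functions $\langle\theta,\Phi\rangle$;
- $\mathrm{Lin}_B$, the members of $\mathrm{Lin}$ with values in $[0,B]$;
- $\mathrm{Mon}_B$, the functions $u(\langle\theta,\Phi\rangle)$ with $u\colon\mathbb R\to[0,B]$ non-decreasing.

We call $u$ the *link*. The ratio $r$ itself need not be bounded. For a model $\mathcal F$, put $\mathrm{opt}(\mathcal F)=\inf_{f\in\mathcal F}\|r-f\|_1$. An estimator has *factor* $\alpha$ at accuracy $\varepsilon$ if

$$\|r-\hat r\|_1\le\alpha\cdot\mathrm{opt}(\mathcal F)+\varepsilon. \tag{1}$$

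Running times count arithmetic operations, comparisons and square roots.

### 2.2. Losses and weight functions

By Menon & Ong (2016, Proposition 3 and Lemma 4), minimising the risk of a proper composite loss with twice differentiable Bayes risk is the same as minimising

$$D_w(r,\hat r)=\mathbb E_{\mathsf X\sim Q}\left[\int_{\hat r(\mathsf X)}^{r(\mathsf X)}(r(\mathsf X)-\rho)\,w(\rho)\,d\rho\right]$$

for a *weight function* $w$. LSIF has $w=1$, KLIEP has $w=1/\rho$, and the logistic loss has $w=1/(\rho(1+\rho))$. We also allow weights $w(x,\rho)$, which apply a different proper loss at each instance. These may be chosen with full knowledge of $Q$ and $\Phi$.

### 2.3. Statistical queries

A statistical query (SQ) estimator (Kearns, 1998) knows $\mathcal X,\Phi,Q$ and $\varepsilon$, and may use randomness and unlimited computation. It accesses $P$ by adaptively choosing functions $g\colon\mathcal X\to[-1,1]$ and receiving approximations to $\mathbb E_P[g]$. It has *cost* $T$ if it makes at most $T$ queries, each answered to within $\varepsilon/T$. It must satisfy Equation 1 with probability $2/3$ for any valid answers, and its output need not lie in the model.

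Cost $\mathrm{poly}(d/\varepsilon)$ is the usual notion of SQ efficiency. Moment matching and gradient descent with bounded gradients are both of this form.

### 2.4. Uniform convergence

Let $\mathcal C$ consist of the sets defined by Boolean combinations of at most eight polynomial inequalities of degree at most two in $\Phi(x)$. Its VC dimension is $O(d^2)$. Hence, for $n$ independent draws from any distribution $\nu$, with probability at least $1-\delta$,

$$\sup_{S\in\mathcal C}|\hat\nu(S)-\nu(S)|\le\zeta:=C\sqrt{\frac{d^2+\log(1/\delta)}{n}}. \tag{2}$$

Here and below $C$ is an absolute constant. Integrating over levels, a function with values in $[0,b]$ and superlevel sets in $\mathcal C$ has empirical mean within $b\zeta$ of its mean.

## 3. A projection view of loss minimisation

Near a ratio that lies in the model, any loss minimiser acts as a linear projection. We use this to bound the factor of every loss from below.

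In this section $\mathcal X$ is finite, and $w(x,\cdot)$ is positive and continuous on $(0,\infty)$. The model is $\{u(\langle\theta,\Phi\rangle)\}$ for one fixed non-decreasing link $u\ge0$, defined on an interval. We assume that $u$ is continuously differentiable near an interior point $z_0$ with $u(z_0)=1$ and $u'(z_0)>0$. This covers the identity, exponential and power links. The loss has factor $\alpha$ on $(Q,\Phi)$ if its population minimisers satisfy Equation 1 with $\varepsilon=0$ for every ratio with values in $[1/2,3/2]$.

**Lemma 1.** *Suppose that $Q$ has full support, $\Phi(\mathcal X)$ spans $\mathbb R^d$, and $\mathrm{Lin}$ contains the constants. Let $\Pi$ be the orthogonal projection onto $\mathrm{Lin}$ for the inner product $\mathbb E_Q[w(\cdot,1)fg]$. If the loss has factor $\alpha$, then $\|e-\Pi e\|_1\le\alpha\|e\|_1$ for every function $e$.*

*Proof.* Put $e_0=e-\mathbb E_Q[e]$ and $r_t=1+te_0$. For small $t>0$ this is an admissible ratio. The constant $1-t\,\mathbb E_Q[e]$ lies in the model, so $\mathrm{opt}\le t\|e\|_1$.

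Choose $\theta_0$ with $\langle\theta_0,\Phi\rangle\equiv z_0$. The objective at $\theta_0$ tends to zero with $t$. Outside any neighbourhood of $\theta_0$, some model value is bounded away from $1$, so the objective is bounded away from zero. Hence minimisers $\theta_t$ exist for small $t$ and tend to $\theta_0$.

Let $\hat r_t$ be the fitted ratio. Stationarity and the mean value theorem give

$$\mathbb E_Q[a_t(\hat r_t-r_t)\Phi]=0,\qquad \hat r_t-1=b_t\langle\theta_t-\theta_0,\Phi\rangle,$$

where $a_t=w(\cdot,\hat r_t)\,u'(\langle\theta_t,\Phi\rangle)\to w(\cdot,1)\,u'(z_0)$ and $b_t\to u'(z_0)$. Thus

$$(\theta_t-\theta_0)/t=\mathbb E_Q[a_tb_t\Phi\Phi^\top]^{-1}\,\mathbb E_Q[a_te_0\Phi],$$

and $(\hat r_t-1)/t\to\Pi e_0$. It follows that $\|r_t-\hat r_t\|_1/t\to\|e_0-\Pi e_0\|_1=\|e-\Pi e\|_1$. □

**Theorem 2.** *Consider weights and links as above.*

*(a) For every $\alpha$ there is a pair $(Q,\Phi)$, on four points and with $d=2$, on which no weight $w(\rho)$ has factor $\alpha$.*

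*(b) For $d=4^k$ with $k\ge1$, there is a pair $(Q,\Phi)$ on which every weight $w(x,\rho)$ has factor at least $(1+\sqrt d)\cdot\frac{d}{d+2}$.*

*Proof.* (a) Let $\mathcal X=\{\pm1,\pm R\}$ with $R>1$, and let $\Phi(x)=(1,x)$. Let $Q$ be symmetric with $Q(|x|=R)=R^{-2}$. Since $w(\cdot,1)$ is constant, $\Pi$ is the orthogonal projection in $L^2(Q)$.

Take $e=R^2\,\mathrm{sign}(x)\,\mathbf 1\{|x|=R\}$. Then $\|e\|_1=1$ and $\Pi e=Rx/\mathbb E_Q[x^2]$. As $\mathbb E_Q[x^2]\le2$ and $\mathbb E_Q|x|\ge1$, we get $\|e-\Pi e\|_1\ge R/2-1$. Now take $R$ large.

(b) There are $m=d/2+1$ orthonormal bases of $\mathbb R^d$ such that vectors from different bases have inner product $\pm1/\sqrt d$ (Calderbank et al., 1997). List their vectors as $v_1,\dots,v_N$, where $N=md$. Choose $a$ orthogonal to none of them. After changing the signs of some $v_i$ and scaling $a$, the numbers $c_i=\langle a,v_i\rangle$ are positive and sum to one. Put $Q(i)=c_i$ and $\Phi(i)=v_i/c_i$, so that $\langle a,\Phi\rangle\equiv1$.

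The map $f\mapsto(c_if(i))_i$ is an isometry from $L^1(Q)$ to $\ell_1^N$. It takes $\mathrm{Lin}$ to the range of the Gram matrix $G$ of the $v_i$. Since $\sum_iv_iv_i^\top=mI$, the matrix $G$ multiplies its range by $m$. Any projection $\Pi$ onto this range therefore has $G\Pi=m\Pi$ and $\operatorname{tr}\Pi=d$. Hence

$$(m-1)d=\operatorname{tr}((G-I)\Pi)\le\frac1{\sqrt d}\sum_{i\ne j}|\Pi_{ij}|,\qquad \sum_i|1-\Pi_{ii}|\ge N-d=(m-1)d.$$

So one of the $md$ columns of $I-\Pi$ has $\ell_1$ norm at least $(1+\sqrt d)(1-1/m)$. Lemma 1 completes the proof. □

*Remark 1.* The trace argument is standard for projection constants (König & Tomczak-Jaegermann, 1994). Both parts of the theorem concern population minimisers, so more data does not help.

## 4. A closed form with the optimal factor

Theorem 2(a) shows that the weights must depend on the instance. We now find weights that match Theorem 2(b) for the identity link.

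### 4.1. Choosing the instance weights

Let $\mu$ be a distribution with $\mathbb E_\mu\|\Phi\|<\infty$. All matrices in this section act on the smallest subspace that contains $\Phi$ almost surely under $\mu$. For positive definite $A$, define

$$w_A(x)=\big(\Phi(x)^\top A^{-1}\Phi(x)\big)^{-1/2},\qquad \mathcal T(A)=\mathbb E_\mu[w_A\Phi\Phi^\top],$$

with $w_A(x)=0$ when $\Phi(x)$ is zero or outside that subspace.

Let $\mathrm{dist}(A,A')$ be the least $\xi$ with $\mathrm e^{-\xi}A\preceq A'\preceq\mathrm e^{\xi}A$. This is a complete metric. The map $\mathcal T$ preserves the order $\preceq$ and satisfies $\mathcal T(cA)=\sqrt c\,\mathcal T(A)$. So it contracts distances by a factor of two and has a unique fixed point. This iteration for Lewis weights is due to Cohen & Peng (2015).

**Lemma 3.** *Let $\Sigma=\mathcal T(A)$ with $\mathrm{dist}(A,\Sigma)\le\xi$, and put $\varphi=w_A\Sigma^{-1/2}\Phi$. Then $\|\varphi(x)\|\le\mathrm e^{\xi/2}$ for all $x$, and every $f\in\mathrm{Lin}$ satisfies*

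$$\mathbb E_\mu|f|\le\mathrm e^{\xi/2}\sqrt d\;\big\|\mathbb E_\mu[f\varphi]\big\|.$$

*Proof.* The first claim follows from $\Sigma^{-1}\preceq\mathrm e^{\xi}A^{-1}$. Write $f=\langle\theta,\Phi\rangle$ almost surely, with $\theta$ in the subspace. Then $\mathbb E_\mu[f\varphi]=\Sigma^{1/2}\theta$. On $\{w_A>0\}$ we have $1/w_A=w_A\Phi^\top A^{-1}\Phi$, and Cauchy–Schwarz on this set gives

$$(\mathbb E_\mu|f|)^2\le\mathbb E_\mu[w_Af^2]\cdot\mathbb E_\mu[w_A\Phi^\top A^{-1}\Phi]=\theta^\top\Sigma\theta\cdot\operatorname{tr}(A^{-1}\Sigma)\le\mathrm e^{\xi}d\cdot\theta^\top\Sigma\theta.\qquad\square$$

### 4.2. The weighted LSIF estimator

LSIF with instance weights $w_A$ has the solution

$$\hat f=\langle\hat\theta,\Phi\rangle,\qquad\hat\theta=\mathbb E_Q[w_A\Phi\Phi^\top]^{-1}\,\mathbb E_P[w_A\Phi]. \tag{3}$$

**Theorem 4.** *(a) Suppose $\mathbb E_Q\|\Phi\|<\infty$, and let $A$ be the fixed point for $\mu=Q$. Then for every $P\ll Q$,*

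$$\|r-\hat f\|_1\le(1+\sqrt d)\,\mathrm{opt}(\mathrm{Lin}).$$

*(b) Let $P\ll Q$ and $\Phi$ be arbitrary, and draw $n\ge d$ points from each distribution. Take $\mu=\hat Q$, and obtain $A$ by applying $\mathcal T$ to $\mathbb E_{\hat Q}[\Phi\Phi^\top]$ a total of $\lceil2\log_2n\rceil$ times. Evaluate Equation 3 on the samples, and clip $\hat f$ to $[0,B]$ to get $\hat r$. With probability at least $1-\delta$,*

$$\|r-\hat r\|_1\le(1+\sqrt d)\,\mathrm{opt}(\mathrm{Lin}_B)+CB\sqrt{\frac{d\,(d^2+\log(1/\delta))}{n}}.$$

*Proof.* (a) Equation 3 says that $\mathbb E_Q[\hat f\varphi]=\mathbb E_Q[r\varphi]$. For $f\in\mathrm{Lin}$, Lemma 3 with $\xi=0$ gives

$$\|\hat f-f\|_1\le\sqrt d\,\|\mathbb E_Q[(r-f)\varphi]\|\le\sqrt d\,\|r-f\|_1.$$

The triangle inequality gives the claim.

(b) Let $A_0=\mathbb E_{\hat Q}[\Phi\Phi^\top]$. Each point of the $Q$-sample has $\Phi^\top A_0^{-1}\Phi\le n$, so $\mathcal T(A_0)\succeq A_0/\sqrt n$. Also

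$$\operatorname{tr}(A_0^{-1}\mathcal T(A_0))=\mathbb E_{\hat Q}\big[(\Phi^\top A_0^{-1}\Phi)^{1/2}\big]\le\sqrt d\le\sqrt n.$$

Thus $\mathrm{dist}(A_0,\mathcal T(A_0))\le\frac12\ln n$. After the iterations, Lemma 3 applies with $\xi=1/n$.

Assume Equation 2 for both samples, and fix $f\in\mathrm{Lin}_B$ and a unit vector $v$. For $s,t\ge0$, the sets $\{\pm\langle v,\varphi\rangle>t\}$ and their intersections with $\{f>s\}$ lie in $\mathcal C$. Moreover $\|\varphi\|\le2$. Integrating over $s$ and $t$ shows that $\mathbb E_{\hat P}[\varphi]$ and $\mathbb E_{\hat Q}[f\varphi]$ are each within $4B\zeta$ of their population values. Hence

$$\|\mathbb E_{\hat Q}[(\hat f-f)\varphi]\|=\|\mathbb E_{\hat P}[\varphi]-\mathbb E_{\hat Q}[f\varphi]\|\le\mathrm e^{\xi/2}\|r-f\|_1+8B\zeta.$$

Clipping moves $\hat f$ towards $f$, and the superlevel sets of $|\hat r-f|$ lie in $\mathcal C$. By Lemma 3,

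$$\|\hat r-f\|_1\le\mathbb E_{\hat Q}|\hat f-f|+B\zeta\le\mathrm e^{\xi}\sqrt d\,\big(\|r-f\|_1+8B\zeta\big)+B\zeta.$$

Add $\|r-f\|_1$ and take the infimum over $f$. Since $\mathrm{opt}(\mathrm{Lin}_B)\le1$, replacing $\mathrm e^\xi$ by $1$ in front of it costs at most $2\sqrt d/n$. □

*Remark 2.* The estimator in (b) takes $O(nd^2\log n)$ operations. The estimator in (a) has SQ cost $d$: querying the coordinates of $\varphi$ to within $\varepsilon/d$ adds at most $\varepsilon$ to its error.

Theorems 2 and 4 together answer the choice of weights for linear models under this criterion. The weights can be uniform over ratio values, as in LSIF, but they must discount instances of high leverage.

## 5. Lower bounds beyond loss minimisation

An estimator could evade Theorem 2 by using more features, nonsmooth operations or adaptive tests. We now bound what these can achieve.

### 5.1. Hiding a translate

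Let $\mathcal X$ be a finite abelian group and let $Q$ be uniform. For a character $\chi$, write $\hat\psi(\chi)=\mathbb E_Q[\psi\bar\chi]$. The next lemma adapts the Fourier argument of Blum et al. (1994).

**Lemma 5.** *Let $\psi\colon\mathcal X\to[-\frac12,\frac12]$ be nonzero with mean zero. Put $r_\theta(x)=1+\psi(x-\theta)$ and $\varepsilon=\|\psi\|_1/16$. Suppose that each $r_\theta$ is within $\Delta$ of the model, and that $\max|\hat\psi|\le\varepsilon/(10\,T^{3/2})$. Then any SQ estimator of cost $T$ and factor $\alpha$ at accuracy $\varepsilon$ has $\alpha\Delta\ge\varepsilon$.*

*Proof.* Fix the estimator's random choices, and answer each query $g$ by $\mathbb E_Q[g]$. This fixes the queries and an output $1+h$. Let $\theta$ be uniform and write $\psi_\theta=\psi(\cdot-\theta)$. By Parseval,

$$\mathbb E_\theta\big[(\mathbb E_Q[g\psi_\theta])^2\big]=\sum_\chi|\hat g(\chi)|^2|\hat\psi(\chi)|^2\le\max|\hat\psi|^2.$$

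So all answers are valid for $r_\theta$, except with probability at most $T^3\max|\hat\psi|^2/\varepsilon^2\le1/100$.

Let $\sigma=\min_{c\in\mathbb R}\|\psi-c\|_1$. Since $\psi$ has mean zero, $\sigma\ge\|\psi\|_1/2=8\varepsilon$. Averaging over $\theta$ at each fixed $x$ gives $\mathbb E_\theta\|h-\psi_\theta\|_1\ge\sigma$.

Any two translates are within $2\sigma$ of each other. So if $h$ is within $\sigma/4$ of one translate, it is within $9\sigma/4$ of all of them. In either case, $\|h-\psi_\theta\|_1>\sigma/4$ with probability at least $3/8$.

Now use the oracle that answers $\mathbb E_Q[g]$ whenever this is valid. Averaging over the random choices, there is a $\theta$ for which the error exceeds $2\varepsilon$ with probability at least $3/8-1/100>1/3$. Hence $\alpha\Delta+\varepsilon\ge2\varepsilon$. □

### 5.2. Two hard families

**Theorem 6.** *Fix an integer $K\ge1$ and the model $\mathrm{Lin}_2$. Each bound below holds for infinitely many $d$, at some accuracy $\varepsilon\ge d^{-O(1)}$, even for ratios with values in $[1/2,3/2]$.*

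*(a) For every $c\in(0,\frac12)$ there is a $\beta>0$ such that every SQ estimator of cost $d^K\varepsilon^{-\beta}$ has factor at least $d^{1/2-c}$.*

*(b) Every SQ estimator of cost $(d/\varepsilon)^K$ has factor at least $d^{1/(600K^2)}$.*

In both parts, we cancel the low-order Fourier coefficients of a linear function with a perturbation of much smaller $L^1$ norm.

*Proof of (a).* Choose an integer $M\ge4$ so large that $L=\lfloor M^{c/2}/17\rfloor$ is at least $2(K+1)\log_2(3M)$. Put $\beta=1/M$. For a large integer $t$, let $n=Mt$, $k=Lt$ and $\mathcal X=\{\pm1\}^n$.

The features are the constant and the monomials $\chi_S$ with $|S|=t$. Their span is translation invariant, and $M^t\le d=\binom nt+1\le(3M)^t$. Let $f=\sum_{|S|=t}\chi_S$. Bonami's inequality $\|f\|_4\le3^{t/2}\|f\|_2$ and Hölder's inequality $\|f\|_2^3\le\|f\|_1\|f\|_4^2$ give $\|f\|_1\ge3^{-t}\sqrt{d-1}$.

V. A. Markov's coefficient inequality states that a polynomial of degree at most $k$, bounded by one on $[-1,1]$, has $t$-th coefficient at most $k^t/t!$ in absolute value. On $[-\frac12,\frac12]$ the bound becomes

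$$(2k)^t/t!\le\Lambda:=(2\mathrm eL)^t.$$

By Hahn–Banach, there is a signed measure $a$ on $[-\frac12,\frac12]$ with total variation at most $\Lambda$ and $\int\rho^j\,da(\rho)=\mathbf 1\{j=t\}$ for $0\le j\le k$. Define

$$e(x)=\int\prod_{i=1}^n(1+\rho x_i)\,da(\rho),\qquad\psi=s(f-e),\qquad s=\frac1{2(d+\Lambda2^n)}.$$

Each product is a probability density bounded by $2^n$, with Fourier coefficient $\rho^{|S|}$ at $S$. So $\|e\|_1\le\Lambda$ and $|\psi|\le\frac12$. Also $\hat\psi(S)=0$ for $|S|\le k$, and $|\hat\psi(S)|\le s\Lambda2^{-k}$ otherwise. The translates of $1+sf$ lie in $\mathrm{Lin}_2$, so we may take $\Delta=s\Lambda$.

Since $6\mathrm eL\le M^{c/2}$, we have $\|f\|_1/\Lambda\ge\sqrt{d-1}\,d^{-c/2}$, which exceeds $2$ for large $t$. Hence

$$16\varepsilon=\|\psi\|_1\ge s\|f\|_1/2\ge s\Lambda.$$

It follows that $1/\varepsilon\le32(d+2^n)\le d^M$, so the cost is at most $T=d^{K+1}$. The choice of $L$ gives $2^k\ge d^{2(K+1)}$. Therefore $\max|\hat\psi|\le16\varepsilon2^{-k}\le\varepsilon/(10\,T^{3/2})$ for large $t$. Lemma 5 now gives

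$$\alpha\ge\frac{\|f\|_1}{32\Lambda}\ge d^{1/2-c}.\qquad\square$$

In (a), $1/\varepsilon$ is a high power of $d$. For (b) we need a space where the perturbation can sit on events that are far less rare.

*Proof of (b).* Let $J=12K+4$ and $n=J^2$. For a large prime $q$, let $\mathcal X$ be the additive group of $n\times n$ matrices over $\mathbb F_q$. The features are the indicators $\mathbf 1\{xv=y\}$ for $v,y\in\mathbb F_q^n$, so $d=q^{2n}$. Their span is translation invariant. It contains the constants and the kernel size $N(x)=\sum_v\mathbf 1\{xv=0\}$.

By the standard count of matrices of a given rank, the kernel has dimension $j$ with probability

$$p_j=q^{-j^2}\,\frac{\prod_{i=j+1}^n(1-q^{-i})^2}{\prod_{i=1}^{n-j}(1-q^{-i})}=q^{-j^2}\big(1+O(1/q)\big).$$

Define numbers $\mu_j$ by

$$\sum_{j\ge0}\mu_jz^j=\prod_{i=0}^{J-1}(1-zq^{-i}).$$

Then $\mu_0=1$, $\mu_1=-1+O(1/q)$, $\sum_{j\ge2}|\mu_j|=O(1/q)$, and $\mu_j=0$ for $j>J$.

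Put $s=q^{-n}/8$, and let $\psi(x)=s\mu_j/p_j$ when $\dim\ker x=j$. For large $q$ we have $|\psi|\le\frac12$ and $\|\psi\|_1\ge s$. The function $f=s(2-N)$ satisfies $|f|\le1/8$ and

$$\|\psi-f\|_1=s\sum_j\big|\mu_j-(2-q^j)p_j\big|=O(s/q).$$

So we may take $\Delta=O(s/q)$.

It remains to bound $\hat\psi$. The characters are $\chi_Y(x)=\exp(2\pi\mathrm i\operatorname{tr}(Y^\top x)/q)$. Since $\psi$ depends only on rank, $\hat\psi(Y)$ is real and depends only on the rank of $Y$. For $0\le i<J$,

$$\mathbb E_Q[\psi N^i]=s\sum_j\mu_jq^{ij}=0,\qquad N^i=q^{-ni}\sum_{V,W\in\mathbb F_q^{n\times i}}\chi_{WV^\top}.$$

The last sum involves only ranks at most $i$, and rank $i$ occurs. By induction on $i$, $\hat\psi$ vanishes at every rank below $J$. In particular $\psi$ has mean zero.

Each rank $i\ge J$ is shared by $q^{n^2}p_{n-i}\ge\frac12q^{Jn}$ matrices. Parseval therefore gives $\max|\hat\psi|\le q^{-Jn/2}=d^{-3K-1}$.

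We have $\varepsilon\ge s/16=d^{-1/2}/128$, so for large $q$ the cost is at most $T=d^{2K}$ and Lemma 5 applies. It gives $\alpha=\Omega(q)=\Omega(d^{1/(2J^2)})$. Finally, $2J^2\le512K^2$. □

*Remark 3.* By part (a) and Remark 2, the best exponent at cost $\mathrm{poly}(d)\,\varepsilon^{-o(1)}$ is exactly $1/2$. By part (b), no efficient SQ estimator matches the constant factor of the minimum distance estimate, or even achieves a polylogarithmic one.

Moment matching is a standard route to SQ lower bounds (Diakonikolas et al., 2017). Part (a) is also close in spirit to the rank lower bounds of Figiel et al. (1988) for operators on $L^1$ that fix a Euclidean subspace.

## 6. Competing with every link

Logistic regression, log-linear KLIEP and the power losses pass the scorer through different links. We now compete with all bounded monotone links at once. Lemma 3 certified the $L^1$ norm of a linear function through its correlation with a bounded test. We build similar tests for monotone functions of a linear scorer.

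### 6.1. An inequality for one layer

Put $D=d+1$ and $z(x)=(\Phi(x),1)$. Given a subspace $U\subseteq\mathbb R^D$, a linear isomorphism $A\colon U\to\mathbb R^k$ and a threshold $\tau>0$, define

$$\omega=1/\|Az\|,\qquad\varphi=\omega\,Az,\qquad S=\{\omega\ge\tau\},$$

with $\omega=0$ and $\varphi=0$ when $z\notin U$. We call this a *layer* for a distribution $\nu$ if

$$\mathbb E_\nu[\varphi\varphi^\top]\succeq\frac{I}{4D},\qquad\nu(\omega>\tau)\le\frac1{16D},\qquad p:=\nu(S)\ge\frac1{64D}.$$

We find layers with the Forster transform, using Diakonikolas et al. (2023, Theorem 1.5). Given $n$ nonzero vectors in $\mathbb R^D$, their randomised strongly polynomial algorithm returns, with high probability, one of the following:

- an invertible $A$ for which the vectors $Az_i/\|Az_i\|$ have second moment matrix at least $I/(2D)$;
- a proper subspace $W$ containing more than a $\dim(W)/D$ fraction of the vectors.

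Apply this to a sample from $\nu$, and recurse inside $W$ in the second case. We obtain a subspace $U$ of some dimension $k$ that holds at least a $k/D$ fraction of the sample. We also obtain a map $A$ with $\mathbb E_{\hat\nu}[\varphi\varphi^\top]\succeq\frac kD\cdot\frac I{2k}=\frac I{2D}$. Let $\tau$ be the $\lceil n/(32D)\rceil$-th largest sample value of $\omega$, which is positive.

The superlevel sets of $\omega$ and of $\langle v,\varphi\rangle^2$ lie in $\mathcal C$. So once $\zeta\le1/(128D)$ in Equation 2, the result is a layer for $\nu$, and $\hat p=\hat\nu(S)+\zeta$ lies in $[p,2p]$. This takes $\mathrm{poly}(d,\log(1/\delta))$ samples.

**Lemma 7.** *Fix a layer for $\nu$. Let $e=u(\langle\theta,\Phi\rangle)$, where $u\colon\mathbb R\to\mathbb R$ is bounded and non-decreasing. Then*

$$\mathbb E_\nu[|e|\mathbf 1_S]\le32Dp\,\|\mathbb E_\nu[e\varphi]\|+32D\,\|\mathbb E_\nu[e\varphi\mathbf 1_S]\|+|\mathbb E_\nu[e\mathbf 1_S]|.$$

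*Proof.* If $e$ does not take both signs on $S$, the last term suffices. Otherwise choose $b$ with $u(t)(t-b)\ge0$ for all $t$. The function $\langle\theta,\Phi\rangle-b$ is linear in $z$. It is not identically zero on $U$, because $e$ is not constant on $S$. So there are a unit vector $v$ and a number $\lambda>0$ with

$$a:=\langle v,\varphi\rangle=\lambda\,\omega\cdot(\langle\theta,\Phi\rangle-b).$$

We have $ea\ge0$, $|a|\le1$ and $\mathbb E_\nu|a|\ge\mathbb E_\nu[a^2]\ge1/(4D)$.

Replacing $(\theta,b,u(t))$ by $(-\theta,-b,-u(-t))$ negates both $e$ and $a$. We may therefore assume $\mathbb E_\nu[a_+]\ge1/(8D)$. The set $G=\{a>0,\ \omega\le\tau\}$ then satisfies $\mathbb E_\nu[a\mathbf 1_G]\ge1/(16D)$.

For $x\in G$ and $x'\in S$, we claim that

$$e_+(x')\,a(x)\le e(x)\,a(x)+e(x')\,a(x'). \tag{4}$$

Both terms on the right are non-negative, and $e(x)\ge0$. If $e(x')\le e(x)$, the first term suffices. Otherwise monotonicity gives $\langle\theta,\Phi(x')\rangle>\langle\theta,\Phi(x)\rangle>b$. Since $\omega(x')\ge\tau\ge\omega(x)$, we get $a(x')\ge a(x)$, and the second term suffices.

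Integrating Equation 4 over $G\times S$ gives

$$\frac{\mathbb E_\nu[e_+\mathbf 1_S]}{16D}\le p\,\mathbb E_\nu[ea]+\mathbb E_\nu[ea\mathbf 1_S].$$

Now use $a=\langle v,\varphi\rangle$ and $|e|=2e_+-e$. □

*Remark 4.* The only test supported outside $S$ carries the factor $p$. This lets us add up many layers while losing only a logarithm.

### 6.2. Peeling layers

**Lemma 8.** *Let $\varepsilon\in(0,1)$ and $\Gamma=100D\ln(6B/\varepsilon)$. With $\mathrm{poly}(d,B/\varepsilon,\log(1/\delta))$ time and samples from $\nu$, one can construct vector-valued tests $\chi_1,\chi_2,\dots$ such that, with probability at least $1-\delta$:*

*(i) $\sum_j\|\chi_j(x)\|\le\Gamma$ for every $x$;*

*(ii) for all $f\in\mathrm{Mon}_B$ and $c\in[0,B]$,*

$$\mathbb E_\nu|f-c|\le\sum_j\big\|\mathbb E_\nu[(f-c)\chi_j]\big\|+\varepsilon.$$

*Proof.* Start with $R_1=\mathcal X$. At step $j$, estimate $\nu(R_j)$ to within $\varepsilon/(4B)$, and stop if the estimate is at most $3\varepsilon/(4B)$. Otherwise $\nu(R_j)\ge\varepsilon/(2B)$, so rejection sampling lets us find a layer for $\nu(\cdot\mid R_j)$.

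Let $\varphi_j,p_j,\hat p_j$ belong to this layer, and let $S_j$ be its set $S$ intersected with $R_j$. Output the three tests

$$32D\,\hat p_j\,\varphi_j\mathbf 1_{R_j},\qquad32D\,\varphi_j\mathbf 1_{S_j},\qquad\mathbf 1_{S_j},$$

and put $R_{j+1}=R_j\setminus S_j$.

We have $\nu(R_{j+1})\le\mathrm e^{-p_j}\nu(R_j)$, and the last region peeled has mass at least $\varepsilon/(2B)$. Hence

$$\sum_jp_j\le1+\ln(2B/\varepsilon)\le\ln(6B/\varepsilon).$$

Since $p_j\ge1/(64D)$, there are at most $\Gamma$ layers, and a union bound controls all estimates.

The $S_j$ are disjoint. So the norms of the tests at any point sum to at most $64D\sum_jp_j+32D+1\le\Gamma$, which is (i). For (ii), apply Lemma 7 to $f-c$ under $\nu(\cdot\mid R_j)$, multiply by $\nu(R_j)$, and sum over $j$. The region left over has mass at most $\varepsilon/B$, and contributes at most $\varepsilon$. □

### 6.3. The estimator

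**Theorem 9.** *Let $B\ge1$ and $\varepsilon,\delta\in(0,1)$. There is an algorithm that uses $\mathrm{poly}(d,B/\varepsilon,\log(1/\delta))$ samples and time and has the following guarantee. For all $P\ll Q$ and all $\Phi$, with probability at least $1-\delta$, it returns a function $\hat r\colon\mathcal X\to[0,B]$, computable in polynomial time, with*

$$\|r-\hat r\|_1\le\big(1+200(d+1)\ln(6B/\varepsilon)\big)\,\mathrm{opt}(\mathrm{Mon}_B)+6\varepsilon.$$

*Proof.* Start from $h_1=0$ and run $N=\lceil B^2\Gamma^2/\varepsilon^2\rceil$ rounds, each on fresh samples. Consider a round with current estimate $h\colon\mathcal X\to[0,B]$.

Split $[0,B]$ into $m=\lceil B\Gamma/\varepsilon\rceil$ equal intervals. Let $\tilde h(x)$ be the midpoint of the interval containing $h(x)$, so that $|h-\tilde h|\le\varepsilon/\Gamma$. Estimate the $Q$-mass of each level set of $\tilde h$. Use the estimates to discard only sets of mass at most $\varepsilon/(Bm)$, and to keep only sets of mass at least $\varepsilon/(2Bm)$.

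Apply Lemma 8 to $Q$ conditioned on each set kept, and extend its tests by zero. Let $\chi_1,\dots,\chi_J$ be all the resulting tests, and define the seminorm

$$Z(e)=\sum_{j=1}^J\|\mathbb E_Q[e\chi_j]\|.$$

The level sets are disjoint, so $\sum_j\|\chi_j(x)\|\le\Gamma$ and $Z(e)\le\Gamma\|e\|_1$. For every $f\in\mathrm{Mon}_B$, Lemma 8 gives $\|f-\tilde h\|_1\le Z(f-\tilde h)+2\varepsilon$, where one $\varepsilon$ pays for the discarded sets. Therefore

$$\|f-h\|_1\le Z(f-h)+4\varepsilon. \tag{5}$$

Estimate each vector $\mathbb E_Q[(r-h)\chi_j]=\mathbb E_P[\chi_j]-\mathbb E_Q[h\chi_j]$ to within $\varepsilon/(2J)$. Let $v_j$ be the direction of the estimate, or zero if the estimate vanishes, and put $g=\sum_j\langle v_j,\chi_j\rangle$. Then $|g|\le\Gamma$ and $\mathbb E_Q[(r-h)g]\ge Z(r-h)-\varepsilon$. Replacing $r$ by $f$ changes each side by at most $\Gamma\|r-f\|_1$. With Equation 5, this gives

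$$\|f-h\|_1\le\mathbb E_Q[(f-h)g]+2\Gamma\|r-f\|_1+5\varepsilon. \tag{6}$$

The next estimate $h'$ is $h+\lambda g$ clipped to $[0,B]$, where $\lambda=\varepsilon/\Gamma^2$. Since $f$ takes values in $[0,B]$,

$$\|f-h'\|_2^2\le\|f-h\|_2^2-2\lambda\,\mathbb E_Q[(f-h)g]+\lambda^2\Gamma^2.$$

Summing over rounds, the average of $\mathbb E_Q[(f-h_t)g_t]$ is at most $B^2/(2\lambda N)+\lambda\Gamma^2/2\le\varepsilon$.

Return $\hat r=\frac1N\sum_th_t$. By Equation 6 and convexity, $\|f-\hat r\|_1\le2\Gamma\|r-f\|_1+6\varepsilon$. Add $\|r-f\|_1$ and take the infimum over $f$.

The algorithm constructs polynomially many layers, and estimates polynomially many means of polynomially bounded functions. Hoeffding's inequality and a union bound give the sample size. To evaluate $\hat r(x)$, compute $h_1(x),h_2(x),\dots$ in turn. □

*Remark 5.* The proof never uses $\mathbb E_Q[r]=1$, so the theorem holds for CPE as well. Take $Q$ to be the marginal, $r(x)=\mathbb P(\mathsf Y=1\mid x)$ and $B=1$, and replace $\mathbb E_P[\chi]$ by $\mathbb E[\mathbf 1\{\mathsf Y=1\}\chi(\mathsf X)]$.

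*Remark 6.* Unbounded links such as the exponential are covered by truncation. For every non-decreasing $u\ge0$ and every $\theta$,

$$\mathrm{opt}(\mathrm{Mon}_B)\le\|r-u(\langle\theta,\Phi\rangle)\|_1+\mathbb E_Q[(r-B)_+].$$

Repeated Forster transforms were used to learn noisy halfspaces by Diakonikolas et al. (2021; 2023). Correcting an estimate on its own level sets follows Kalai (2004) and Hébert-Johnson et al. (2018). The additional ingredient here is Lemma 7, whose linearity in $e$ yields a bound linear in $\mathrm{opt}$.

### 6.4. A barrier to a smaller exponent

Step links make Remark 5 a generalisation of agnostic halfspace learning. The best distribution-free factor we know of for that problem is $O(d/\log d)$ (Kearns & Li, 1993). The next result explains why the exponent is hard to lower. It adapts an argument of Alman & Williams (2017) on sign-rank rigidity.

**Proposition 10.** *Suppose that for some $c\in(0,1)$, an SQ estimator of cost $\mathrm{poly}(d)$ has factor $O(d^{1-c})$ for $\mathrm{Mon}_2$ at accuracy $1/8$. Then the inner product modulo two on $2n$ bits requires depth-two threshold circuits of size $2^{\Omega(n)}$, with no restriction on their weights.*

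*Proof.* Take such a circuit with inputs $\theta,x\in\{0,1\}^n$ and $s$ bottom gates $\mathbf 1\{a_i(\theta)+b_i(x)\ge0\}$. Let $Q$ be uniform. For $\theta\ne0$, let $r_\theta(x)$ be twice the circuit's output, which is a density ratio.

For each $i$, the sets $\{b_i\ge t\}$ form a chain. So for any integer $L\ge1$, we can select $L+1$ of them such that every member is within mass $1/L$ of a selected one. Use their indicators as features, so that $d=s(L+1)$.

Replacing each bottom gate by its nearest feature shows that $\mathrm{opt}(\mathrm{Mon}_2)\le2s/L$ for every $r_\theta$. For a suitable $L=O(s^{2/c})$, the estimator therefore has error at most $1/4$, at cost $T=\mathrm{poly}(s)$.

Fix its random choices and answer each query $g$ by $\mathbb E_Q[g]$. By Parseval, each answer is invalid for at most $(8T)^2$ values of $\theta$. The ratios $r_\theta$ are at mutual distance one, so the output is within $1/4$ of at most one of them. Success with probability $2/3$ thus requires $64T^3+1\ge\frac23(2^n-1)$. □

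This circuit lower bound is a long-standing question. Proposition 10 is a barrier, and does not prove that the exponent in Theorem 9 is optimal.

## 7. Conclusion

No positive continuous weighting of ratio values keeps the $L^1$ error within a fixed multiple of the best in the model. Weighting instances does so for linear models, in closed form and with factor $1+\sqrt d$. This factor is essentially the best available to such losses, and its exponent is the best available at SQ cost $\mathrm{poly}(d)\,\varepsilon^{-o(1)}$. A factor nearly linear in $d$ suffices to compete with every bounded monotone link in polynomial time.

Three questions remain open. At SQ cost $(d/\varepsilon)^K$, we place the exponent for linear models only between $1/(600K^2)$ and $1/2$. For unknown links, we have no matching lower bound. Finally, we have not optimised the sample sizes in Theorems 4 and 9.
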